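# A lower bound for linear and semidefinite relaxations of optimal multivariate microaggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Microaggregation protects $n$ records with $p$ numerical attributes by forming groups of at least $k$ records and releasing the group centroids. Domingo-Ferrer, Sebé and Solanas approximated the minimum within-groups sum of squares by a factor $O(k^3)$, and asked whether $O(k)$ or $O(1)$ could be reached. Their analysis bounds the optimum from below by nearest-neighbor distances, a bound implied by a small linear program. That program also certifies a factor $O(k)$.

We show that this order is the limit of all polynomial-size linear and semidefinite relaxations in which the data enter only through the objective. If $p\ge\log_2k$ and $n$ exceeds a fixed power of $k$, every such relaxation of size $n^r$, $r\ge1$, underestimates the optimum of some dataset by a factor $\Omega(k/r)$. A constant factor therefore requires size $n^{\Omega(k)}$. The bound is unconditional and holds both for sums of squares and for sums of Euclidean distances. For fixed $p$ and $r$, the respective factors are $\Omega(k^{1-2/p})$ and $\Omega(k^{1-1/p})$. We also show that some executions of the original algorithm attain the order of its published bounds.

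*Keywords:* Microaggregation; Statistical disclosure control; Approximation algorithms; Integrality gap; Semidefinite programming; k-anonymity

## 1. Introduction

An agency that releases data on individuals must prevent re-identification while keeping the data useful. Microaggregation does so by partitioning the records into groups of size at least $k$ (a *$k$-partition*) and replacing each record by the mean of its group [1]. Applied to the quasi-identifiers, it yields $k$-anonymity [2]. Since minimizing the information loss is NP-hard [3], the data protector needs both a good partition and evidence that no partition is much better. This paper is about the limits of such evidence.

### 1.1. Optimality criteria

A dataset is a list $V=(x_1,\dots,x_n)$ of points of $\mathbb R^p$, with repetitions allowed. For a group $G\subseteq[n]=\{1,\dots,n\}$ with centroid $\bar x_G$, let

$$\mu_{\rm SSE}(G)=\sum_{u\in G}\|x_u-\bar x_G\|^2,\qquad \mu_E(G)=\sum_{u\in G}\|x_u-\bar x_G\|,\qquad \mu_D(G)=\frac1{|G|}\sum_{\{u,v\}\subseteq G}\|x_u-x_v\|.$$

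The first two are the criteria of [4]. The third is a pairwise version of the second, with $\mu_D\le\mu_E\le2\mu_D$. Squaring the distances in $\mu_D$ gives exactly $\mu_{\rm SSE}$.

We write $\mu$ for any of the three criteria, with $q=2$ for $\mu_{\rm SSE}$ and $q=1$ otherwise. For every point $a$,

$$\frac1{|G|}\sum_{\{u,v\}\subseteq G}\|x_u-x_v\|^q\le\mu(G)\le2\sum_{u\in G}\|x_u-a\|^q,\tag{1}$$

where the factor 2 is needed only for $\mu_E$. The cost $\mu(V,P)$ of a $k$-partition $P$ is the sum over its groups, and ${\rm OPT}(V)$ is the least cost.

### 1.2. Known approximation bounds

Algorithm μ-Approx [4] runs in quadratic time and has ratio $O(k^3)$ for $\mu_{\rm SSE}$ and $O(k^2)$ for $\mu_E$. Laszlo and Mukherjee [5] obtained $O(k^2)$ and $O(k)$ with another heuristic. A ratio $O(k)$ for both criteria follows from work of Epasto et al. [6].

The analyses in [4] and [6] bound the optimum from below by the distances from each record to its $(k-1)$-th nearest neighbor. Stronger linear programs have been used to compute bounds in practice [7], so one may hope that a better relaxation would certify a constant ratio. For $\mu_E$ and $\mu_D$, a constant ratio is already achievable through algorithms for lower-bounded facility location [8,9], with a free facility at each record. Those algorithms rely on local search.

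### 1.3. Known limits of relaxations

The closest earlier work is by Kolliopoulos and Moysoglou [10]. They proved unbounded gaps for lower-bounded facility location in the Sherali–Adams hierarchy and in a class of symmetric configuration programs. Their results concern those families of linear programs.

Lee, Raghavendra and Steurer [11] proved the first superpolynomial lower bounds for arbitrary semidefinite relaxations of explicit problems, by a reduction to sums of squares of low degree. Exponential bounds have since appeared for constraint satisfaction [12], perfect matching [13] and approximate formulations of the traveling salesman problem [14]. We follow the strategy of [11], but give a self-contained proof of the reduction in the form that partitions require.

### 1.4. Contribution and plan of this paper

We prove that, with at least $\log_2k$ attributes and $n\ge k^{480}$, the best ratio for $\mu_{\rm SSE}$ that a polynomial-size relaxation with data-independent constraints can certify is $\Theta(k)$. To our knowledge, no lower bound for arbitrary relaxations of microaggregation was known.

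Section 2 defines relaxations. Section 3 examines two nearest-neighbor algorithms. The hard datasets are built in Section 4, and the main theorems are derived in Section 5. Section 6 contains the conclusions. All lemmata are proven in the Appendix.

## 2. Background: Relaxations of bounded size

We use the standard model of extended formulations [11,15].

**Definition 1.** Fix $n,k,p$ and $\mu$. A *relaxation of size $R$* consists of:

1. the intersection $\mathcal F$ of an affine space with the cone of positive semidefinite (psd) matrices of order $R$;
2. a matrix $B_P\in\mathcal F$ for each $k$-partition $P$ of $[n]$;
3. an affine function $\Lambda_V$ for each dataset $V$, such that $\Lambda_V(B_P)=\mu(V,P)$ for all $P$.

Its *value* is ${\rm val}(V)=\inf_{\mathcal F}\Lambda_V$. Its *gap* is the least $\alpha\ge1$ such that ${\rm OPT}(V)\le\alpha\,{\rm val}(V)$ for all $V$, or $\infty$ if there is none.

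A linear program with $R$ inequalities is the diagonal case. No symmetry or efficient constructibility is assumed. The essential restriction is that $\mathcal F$ does not depend on $V$.

The next lemma is the usual factorization theorem [15], with a rescaling in the spirit of [16].

**Lemma 1.** *Let a relaxation have size $R$. Consider a family of datasets with ${\rm val}(V)\ge\theta\ge0$ and $\mu(V,P)\le m$ for all $P$. There are psd matrices $A(V)$ and $B(P)$ of some order $R'\le R+1$ such that*

$$\operatorname{Tr}(A(V)B(P))=\mu(V,P)-\theta,\qquad \operatorname{Tr}A(V)\le m,\qquad\operatorname{Tr}B(P)\le R'.$$

## 3. Approximation error of two nearest-neighbor algorithms

Algorithm μ-Approx grows a directed forest. While some tree has fewer than $k$ vertices, its root is linked to any one of its $k-1$ nearest neighbors outside the tree. Later steps split large trees and leave trees of size $k$ unchanged. With this freedom in the choice of neighbor, the analysis in [4] is tight.

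**Lemma 2.** *For every $k\ge3$, there are $k^2$ distinct points in the plane and an execution of μ-Approx whose ratio is at least $k(k^2-1)/120$ for $\mu_{\rm SSE}$ and at least $(k^2-1)/42$ for $\mu_E$.*

The lower bound on the optimum used in [4] can nevertheless support a better ratio. Consider the linear program

$${\rm LP}_q=\min\Big\{\frac12\sum_{u,v}y_{uv}\|x_u-x_v\|^q:\ 0\le y_{uv}\le\frac1k,\ \ \sum_vy_{uv}=1\text{ for all }u\Big\}.\tag{2}$$

A partition is represented by $y_{uv}=1/|G|$ if $u,v$ lie in the same group $G$, and $y_{uv}=0$ otherwise. Thus (2) is a relaxation of size $2n^2$ for $\mu_{\rm SSE}$ or $\mu_D$.

Let $\mathcal N(u)$ consist of $u$ and its $k-1$ nearest neighbors, and let ${\rm rad}(u)$ be the distance to the farthest of them. Then

$$2k\,{\rm LP}_q=\sum_u\sum_{v\in\mathcal N(u)}\|x_u-x_v\|^q\ge\sum_u{\rm rad}(u)^q,\tag{3}$$

so (2) implies the nearest-neighbor bound.

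**Lemma 3.** *In time $O(pn^2)$ one can find a $k$-partition with $\mu_{\rm SSE}\le8k\,{\rm LP}_2$, $\mu_D\le4k\,{\rm LP}_1$ and $\mu_E\le8k\,{\rm LP}_1$.*

The order $O(k)$ is known [6], and the proof is the classical filtering argument [17]. We include it because it matches our lower bound.

**Example 1.** Put $k-1$ records at 0 and $k$ records at 1. There is only one $k$-partition, with sum of squares about $k/2$, whereas ${\rm LP}_2<1/2$. This gap is easily repaired by an inequality saying that there is at most one group. The task is to hide a shortage of one record so that no small relaxation can detect its price.

## 4. A family of hard datasets

Fix an integer $d\ge1$ with $k\ge\max(3,2d)$, and set

$$h=2d+1,\qquad t=2h,\qquad w=64d^2.$$

A *site* is a set of coincident records. The sites form layers $0,\dots,t$:

- Layer 0 has $w$ sites of $k$ records. All their records are called *tokens*.
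- Each layer $1,\dots,t-1$ has $kw$ sites of $k$ records. One record of each site is a token.
- Layer $t$ has $kw$ sites. One of them, $v^*$, has $k-1$ records, and the others have $k$.

The number of sites is $S=w(1+tk)\le448kd^3$. Let $W$ be the set of their $kS-1$ records.

Put $\delta=2S^{1/p}$. We place the sites at mutual distances between 1 and $\delta$, inside the ball of radius $\delta/2$ about the origin. This is possible because the unit balls around a maximal 1-separated subset cover that ball, so the subset has at least $S$ points.

When $\delta\le k$, fix a *remote point* of norm $3k/2$. Its distance to every site is between $k$ and $2k$. For an injection $\lambda:W\to[n]$, the dataset $V_\lambda$ gives record $\lambda(u)$ the position of $u\in W$ and puts all other records at the remote point.

**Lemma 4.** *For every $\lambda$, ${\rm OPT}(V_\lambda)\ge(k-1)/2$.*

We now describe partitions of $W$ in which tokens travel from dissolved sites of layer 0 to layer $t$. Let $\mathcal G$ consist of the following groups, all of size $k$ or $k+1$:

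- *Intact groups:* the sites other than $v^*$.
- *Moved groups:* a site of a layer $j\ge1$, without its own token if $j<t$, together with one token of layer $j-1$.

Let $\mathcal Z$ be the set of partitions of $W$ into members of $\mathcal G$, and let $\mu(z)$ be the cost of $z\in\mathcal Z$. A function on $\mathcal Z$ has *degree at most $d$* if it is a real linear combination of indicators $[T\subseteq z]$ with $T\subseteq\mathcal G$ and $|T|\le d$. For $D:\mathcal Z\to\mathbb R$, write $D(f)=\sum_zD(z)f(z)$.

**Lemma 5.** *There is a function $D:\mathcal Z\to\mathbb R$ such that:*

1. *$D(1)\ge1$ and $\sum_z|D(z)|\le3$;*
2. *$D(f^2)\ge0$ for every $f$ of degree at most $d$;*
3. *$D(\mu)\le38d\,\delta^q$.*

Informally, dissolving a site starts $k$ chains of displaced tokens, although only one chain is needed to fill $v^*$. A function of degree $d$ cannot follow a chain from end to end. It can therefore be led to accept a solution that pays for only a few chains.

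## 5. Approximation error of arbitrary relaxations

One more lemma carries Lemma 5 from functions of low degree to all small relaxations. It does not use the particular structure of $W$ and $\mathcal G$.

**Lemma 6.** *Let $m\ge10^4$, $40\le d\le m$, $n\ge m^{60}$ and $R\le n^{d/40}$. Let $|W|\le m$, and let $\mathcal G$ be a family of at most $m$ subsets of $W$ of size $k$ or $k+1$. Let $D:\mathcal Z\to\mathbb R$ satisfy $\sum_z|D(z)|\le1$ and $D(f^2)\ge0$ for all $f$ of degree at most $d$.*

*Suppose that psd matrices $A(\lambda)$ and $B(P)$ of order $R$ are given for all injections $\lambda:W\to[n]$ and all $k$-partitions $P$ of $[n]$, with*

$$\operatorname{Tr}A(\lambda)\le m,\qquad\operatorname{Tr}B(P)\le R,\qquad\operatorname{Tr}(A(\lambda)B(P))\le m.$$

*Suppose also that a function $\gamma$ on $\mathcal Z$ satisfies $\operatorname{Tr}(A(\lambda)B(P))=\gamma(z)$ whenever $P$ contains all groups of $\lambda(z)$. Then $D(\gamma)\ge-1/3$.*

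**Theorem 1** (*Bound for any number of attributes*). *There is an absolute constant $c\in(0,1]$ such that the following holds for each of the three criteria. If $k\ge3$, $n\ge k^{480}$ and $r\ge1$, every relaxation of size at most $n^r$ has gap at least*

$$\frac{c\,k}{r\,(kr^3)^{q/p}}.\tag{4}$$

**Proof.** Take $d=\lceil80r\rceil$, and define $S$ and $\delta$ as in Section 4. We show that the gap is at least

$$\frac{k-1}{80d\,\delta^q}.\tag{5}$$

This implies (4), because $S\le448kd^3$ and $q/p\le2$.

We may assume that (5) exceeds 1. Then $k>160d$ and $\delta<k$, so the construction applies. Moreover,

$$S\le k^4,\qquad |W|\le k^5,\qquad|\mathcal G|\le S+t(kw)^2\le k^8.$$

By (1), with $a$ the remote point, every partition of $V_\lambda$ costs at most $2|W|(2k)^2\le k^8$.

Set $m=k^8$ and $\theta=40d\,\delta^q$, and suppose that ${\rm val}(V_\lambda)\ge\theta$ for all $\lambda$. Lemma 1 gives matrices of order at most $n^r+1\le n^{d/40}$. If $P$ contains $\lambda(z)$, its other groups lie at the remote point, so $\mu(V_\lambda,P)=\mu(z)$.

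Apply Lemma 6 with $\gamma=\mu-\theta$ and one third of the function $D$ of Lemma 5. We get $D(\mu-\theta)\ge-1$, whence

$$\theta\le\theta D(1)\le38d\,\delta^q+1<\theta.$$

Therefore some $V_\lambda$ has value below $\theta$, and Lemma 4 yields (5). □

**Theorem 2** (*Tight bound for polynomial size*). *Let $k\ge3$, $n\ge k^{480}$ and $p\ge\log_2k$.*

1. *For each of the three criteria and every $r\ge1$, every relaxation of size at most $n^r$ has gap at least $ck/(256r)$. In particular, constant gap requires size $n^{\Omega(k)}$.*
2. *For $\mu_{\rm SSE}$ and $\mu_D$, and every fixed $r\ge3$, the best gap among relaxations of size at most $n^r$ is $\Theta(k)$.*

**Proof.** If $r\le k$, then $(kr^3)^{q/p}\le k^{8/\log_2k}=256$ and Theorem 1 applies. If $r>k$, the claimed bound is below 1. The second statement follows from the first and Lemma 3. □

**Note 1.** The proof of Lemma 6 uses only partitions with groups of size $k$ or $k+1$. Hence the lower bounds also hold for relaxations that represent only the partitions with groups of at most $2k-1$ records.

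**Note 2.** Taking $k=\lfloor n^{1/480}\rfloor$ and $r=\sqrt k$ in Theorem 2 shows that, for some $\beta>0$ and all large $n$, even relaxations of size $2^{n^\beta}$ have gap at least $n^\beta$. For $\mu_E$ and $\mu_D$, local search achieves a constant ratio in polynomial time [8,9].

## 6. Practical implications and conclusions

For sums of squares, the bound $O(k^3)$ cannot be improved for μ-Approx as stated. A different algorithm reaches $O(k)$ at the same quadratic cost and with the same kind of certificate. Under the hypotheses of Theorem 2, no linear or semidefinite relaxation of polynomial size improves on that order. For fixed $p$, Theorem 1 gives an unbounded gap from three attributes for sums of squares, and from two attributes for sums of distances.

These results have three limitations. They are asymptotic, and the constants are too large to say anything about values such as $k=3$. They do not cover local search or relaxations whose constraints are built from the data, which remain possible routes to a constant ratio. Finally, we have not shown that the dependence on $r$, or the exponents for fixed $p$, are optimal.

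## Appendix. Proofs

Lemmata 1–4 are proven first. Two auxiliary results, Lemmata 7 and 8, then lead to Lemma 5. The proof of Lemma 6 comes last and is independent of the others.

**Proof** (*Lemma 1*). Restrict all matrices to the range of a member of $\mathcal F$ of maximum rank, which contains the range of every member. Now $\mathcal F$ contains a positive definite matrix. Strong duality gives $A\succeq0$ with $\Lambda_V(B)-{\rm val}(V)=\operatorname{Tr}(AB)$ on $\mathcal F$. Appending the diagonal entry ${\rm val}(V)-\theta$ to $A$, and the entry 1 to each $B_P$, gives the factorization.

Next restrict to the span of the ranges of the $B(P)$, of dimension $R'$. Let $\bar B$ be a convex combination of the $B(P)$ with maximum determinant. Replace each $B$ by $\bar B^{-1/2}B\bar B^{-1/2}$ and each $A$ by $\bar B^{1/2}A\bar B^{1/2}$, so that $\bar B$ becomes $I$.

By maximality, the derivative of $\det((1-x)I+xB(P))$ at $x=0$, which is $\operatorname{Tr}B(P)-R'$, is nonpositive. Also, $\operatorname{Tr}A(V)$ is an average of the numbers $\mu(V,P)-\theta\le m$. □

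**Proof** (*Lemma 2*). Take the grid of points $(\xi_i,\eta_j)$, $1\le i,j\le k$, where

$$\xi_{i+1}-\xi_i=1+1/i,\qquad\eta_j=j/k^3\ \ (j<k),\qquad\eta_k=3.$$

For $i,j<k$, the only points closer to $(\xi_i,\eta_j)$ than its right-hand neighbor are the other $k-2$ low points of its column. For $j=k$, the right-hand neighbor is the nearest point. The algorithm may therefore link each row from left to right, and it then outputs the $k$ rows.

Consecutive points of a row are at distance at least 1. By the left side of (1), a row has $\mu_{\rm SSE}\ge k(k^2-1)/12$ and $\mu_E\ge(k^2-1)/6$. The $k$ columns also form a $k$-partition. By the right side of (1) with $a=(\xi_i,0)$, a column has $\mu_{\rm SSE}\le10$ and $\mu_E\le7$. □

**Proof** (*Lemma 3*). Scan the records by nondecreasing radius. Select $u$ if $\mathcal N(u)$ is disjoint from the neighborhoods selected so far, and assign all of $\mathcal N(u)$ to $u$.

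For each record $v$ left unassigned at the end, $\mathcal N(v)$ meets the neighborhood of some selected $u$ scanned before $v$. Assign $v$ to $u$, and note that $\|x_u-x_v\|\le2\,{\rm rad}(v)$.

By (3), the $q$-th powers of all assignment distances add up to at most $2^q\cdot2k\,{\rm LP}_q$. The bounds follow from (1). Computing the neighborhoods by linear-time selection dominates the running time. □

The next lemma is the dual form of an inequality of Ehlich and Zeller [18].

**Lemma 7.** *There are reals $\ell_1,\dots,\ell_w$ with $\sum_y|\ell_y|\le2$ such that $Q(0)=\sum_{y=1}^w\ell_yQ(ky)$ for every polynomial $Q$ of degree at most $4d$.*

**Proof.** Let $M$ be the maximum of $|Q(ky)|$ over real $y\in[0,w]$. By Markov's inequality for polynomials, the derivative in $y$ is bounded by $2(4d)^2M/w=M/2$. Every point of $[0,w]$ is within distance 1 of $\{1,\dots,w\}$, so $|Q(0)|\le M\le2\max_{y\in[w]}|Q(ky)|$. The Hahn–Banach theorem gives the weights. □

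For $s=ky$ with $y\in[w]$, define a random member of $\mathcal Z$ as follows.

1. Choose *active* sites, uniformly and independently in each layer: $y$ in layer 0, $s$ in each layer $1,\dots,t-1$, and $s$ including $v^*$ in layer $t$.
2. For each step $j=1,\dots,t$, choose an independent uniform bijection from the $s$ tokens of the active sites of layer $j-1$ to the active sites of layer $j$. Its pairs are called *links*.
3. Form the moved groups given by the links, and leave the inactive sites intact.

Write $\Pr_s$ and $\mathbb E_s$ for this distribution. We extrapolate to values of $s$ that cannot occur, an idea going back to Grigoriev's knapsack bound [19].

**Lemma 8.** *Let $f$ have degree at most $d$. There are polynomials $\Phi,\Psi$ of degree at most $4d$ such that:*

1. *$\mathbb E_sf^2=\Phi(s)\ge\Psi(s)\ge0$ for $s=k,2k,\dots,wk$;*
2. *$\Psi(1)\ge0$;*
3. *$\Phi(0)=\Psi(0)$.*

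**Proof.** A *pattern* prescribes $e_j$ links in step $j$, and $a_j$ active and $b_j$ inactive sites in layer $j$. The sites prescribed active always include $v^*$ and the sites at both ends of every prescribed link. A pattern is *contradictory* if a site is both active and inactive, or if two distinct links share a token or a target.

Write $(s)_a=s(s-1)\cdots(s-a+1)$. If $s\ge\max_je_j$, a noncontradictory pattern has probability

$$\prod_{j=0}^tF_j(s)\Big/\prod_{j=1}^t(s)_{e_j},\tag{6}$$

where, for $0<j<t$,

$$F_0=\frac{(s/k)_{a_0}(w-s/k)_{b_0}}{(w)_{a_0+b_0}},\qquad F_j=\frac{(s)_{a_j}(kw-s)_{b_j}}{(kw)_{a_j+b_j}},\qquad F_t=\frac{(s-1)_{a_t-1}(kw-s)_{b_t}}{(kw-1)_{a_t-1+b_t}}.$$

We only need patterns with at most $2d\le k$ links, so (6) is valid for $s=k,\dots,wk$.

Split (6) into a left and a right factor:

$$\varphi=\prod_{j<h}F_j\Big/\prod_{j\le h}(s)_{e_j},\qquad\psi=\prod_{j\ge h}F_j\Big/\prod_{j>h}(s)_{e_j}.$$

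Both are polynomials. Indeed, $e_j\le a_j$ for all $j\ge1$, and $e_j\le a_{j-1}$ for $j\ge2$. In $\psi$, cancel $(s)_{e_j}$ against $F_{j-1}$. For $\varphi$, some $i\le h$ has $e_i=0$ because $h>2d$. Cancel $(s)_{e_j}$ against $F_j$ when $j<i$, and against $F_{j-1}$ when $j>i$.

The *right half* of the experiment consists of the active sets of layers $h,\dots,t$ and the links between them. It makes sense for every integer $s\in[1,kw]$, whether or not $k$ divides $s$.

We claim that $\psi(1)$ is the probability of the right-half conditions of the pattern when $s=1$. If $a_j\le1$ for all $j\ge h$, the counting behind (6) applies directly. Otherwise the probability is zero; let $j$ be the last layer with $a_j\ge2$. If $j=t$, then $F_t(1)=0$. If $j<t$, then $e_{j+1}\le1$, so $F_j/(s)_{e_{j+1}}$ has the factor $s-1$. In both cases $\psi(1)=0$, which proves the claim.

Write $f=\sum_Tc_T[T\subseteq z]$ with $|T|\le d$. Each event $T\subseteq z$ is a pattern, and we discard the contradictory ones. Let $\varphi_T$ be its left factor and $\mathbf 1_T^+$ the indicator of its right-half conditions. Then

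$$\mathbb E_s[f\mid\text{right half}]=\sum_Tc_T\varphi_T(s)\mathbf 1^+_T.\tag{7}$$

Let $\psi_{T,T'}$ be the right factor for the combined right-half conditions of $T$ and $T'$, or zero if these are contradictory. Define

$$\Phi=\sum_{T,T'}c_Tc_{T'}\,\varphi_{T\cup T'}\,\psi_{T,T'},\qquad\Psi=\sum_{T,T'}c_Tc_{T'}\,\varphi_T\varphi_{T'}\,\psi_{T,T'},$$

with $\varphi_{T\cup T'}=0$ if $T\cup T'$ is contradictory. Each group prescribes the state of at most two sites, so both degrees are at most $4d$.

For $s=k,\dots,wk$, we have $\Phi(s)=\mathbb E_sf^2$, while $\Psi(s)$ is the mean square of (7). Jensen's inequality gives assertion 1. By the claim, $\Psi(1)$ is the mean square of $\sum_Tc_T\varphi_T(1)\mathbf 1_T^+$ in the right-half experiment with $s=1$. This gives assertion 2.

For assertion 3, we compare the terms with $\psi_{T,T'}\not\equiv0$. If $T\cup T'$ has no moved group in layers $1,\dots,h$, then $\varphi_T(0)=\varphi_{T'}(0)=\varphi_{T\cup T'}(0)=1$, and the two terms agree.

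Otherwise, say that $T$ has such a group. We show that both terms vanish at 0. Associate with a noncontradictory pattern the graph whose vertices are the layers with $a_j\ge1$, with an edge between $j-1$ and $j$ whenever $e_j\ge1$. Each vertex other than $t$ contributes one zero at $s=0$ to the numerator of (6). Each edge contributes one to the denominator. The graph is a forest containing $t$, so the order of vanishing is the number of components minus one.

Both $\varphi_T\psi_{T,T'}$ and, unless it is zero, $\varphi_{T\cup T'}\psi_{T,T'}$ are instances of (6). Their graphs have a vertex $j\le h$. They lack one of the $2d+1$ edges between $h$ and $t$, since there are at most $2d$ links. Hence they are disconnected, and both products vanish at 0. □

**Proof** (*Lemma 5*). Set

$$D=\sum_{y=1}^w\Big(\ell_y+\frac{|\ell_y|}{ky-1}\Big)\Pr\nolimits_{ky}.$$

Property 1 follows from $\sum_y\ell_y=1$, $\sum_y|\ell_y|\le2$ and $k\ge3$.

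For property 2, Lemmata 7 and 8 give

$$D(f^2)=\Phi(0)+\sum_y\frac{|\ell_y|\Phi(ky)}{ky-1}\ge\Psi(0)+\sum_y\frac{\ell_y\Psi(ky)}{ky-1}.$$

Apply Lemma 7 to the polynomial $(\Psi(s)-\Psi(1))/(s-1)$, whose value at 0 is $\Psi(1)-\Psi(0)$. The last expression becomes

$$\Psi(1)\Big(1+\sum_y\frac{\ell_y}{ky-1}\Big)\ge\Psi(1)\Big(1-\frac2{k-1}\Big)\ge0.$$

For property 3, an intact group costs nothing, and a moved group costs at most $2\delta^q$ by (1). In each step $j<t$ there are $s$ links, and all possible links are equally likely. In step $t$, the same is true of the $s-1$ links that avoid $v^*$, and of the one link into $v^*$. Thus $\mathbb E_s\mu$ equals the affine function

$$\bar\mu(s)=s\beta_1+(s-1)\beta_2+\beta_3,$$

with constants $0\le\beta_1\le2(t-1)\delta^q$ and $0\le\beta_2,\beta_3\le2\delta^q$. Since $ky/(ky-1)\le3/2$,

$$D(\mu)=\bar\mu(0)+\sum_y\frac{|\ell_y|\bar\mu(ky)}{ky-1}\le2\delta^q(1+3t)\le38d\,\delta^q.\qquad\square$$

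**Proof** (*Lemma 6*). Set

$$L=n^{1/20},\qquad N=\lceil\sqrt n\rceil,\qquad\varepsilon=\frac1{100m},\qquad\kappa=\frac1{20mL}.$$

Since $L\ge m^3\ge10^{12}$,

$$\sqrt N\ge L^5,\qquad R\le L^{d/2},\qquad L\ge100m^2\ln L.\tag{8}$$

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a random matrix or scalar, let $\|Y\|_2=(\mathbb E\|Y\|_F^2)^{1/2}$. Put $A(\lambda)=0$ for noninjective maps $\lambda:W\to[n]$.

*Step 1: A random partition.* For each $g\in\mathcal G$, create $N$ slots $(g,1),\dots,(g,N)$. Each slot independently receives a uniform *tuple* in $[n]^g$ and, independently, a uniform *level* $\sigma\in[0,L]$. Its *weight* is

$$\rho(\sigma)=\frac{e^\sigma-1}Z,\qquad Z=\frac{e^L-1-L}L\ge\frac{e^L}{2L}.$$

Thus $\rho(0)=0$, $\mathbb E\rho=1$ and $\rho+1/Z\le2L$. Let $\omega$ denote the contents of all slots.

Call a tuple *clean* if each of its entries occurs only once in $\omega$. The clean tuples cover at most $m^2N\le n/2$ records. Take them as groups, and divide the remaining records, of which there are at least $k^2$, into groups of size $k$ or $k+1$ by a fixed rule. Let $B$ be the matrix of this partition. It does not depend on the levels.

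For $z\in\mathcal Z$ and $\mathbf i\in[N]^z$, the tuples in the slots $(g,i_g)$, $g\in z$, combine into a map $\lambda_{\mathbf i}:W\to[n]$. Let $\rho_{\mathbf i}$ be the product of their weights. Define

$$A_z=N^{-|z|}\sum_{\mathbf i}\rho_{\mathbf i}A(\lambda_{\mathbf i}),\qquad H=\sum_zD(z)A_z,\qquad K=\sum_z|D(z)|A_z+\frac IR.$$

Then $\mathbb E\operatorname{Tr}K\le2m$, and $X=K^{-1/2}HK^{-1/2}$ has its spectrum in $[-1,1]$. Call $\omega$ *bad* if $X$ has an eigenvalue below $-\varepsilon$.

*Step 2: It suffices to prove $\Pr(\text{bad})\le\varepsilon^2$.* For fixed $z$ and $\mathbf i$, all the chosen tuples are clean except with probability at most $m^3N/n$. When they are clean, $\operatorname{Tr}(A(\lambda_{\mathbf i})B)=\gamma(z)$. Both sides always lie in $[0,m]$, and the weights are independent of the tuples. Therefore

$$|\mathbb E\operatorname{Tr}(HB)-D(\gamma)|\le m^4N/n\le0.01.$$

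Let $\bar\rho_g$ be the mean weight of the slots of $g$. These means are independent, with $\mathbb E\bar\rho_g^2\le1+2L/N$. From $\operatorname{Tr}(A_zB)\le m\prod_{g\in z}\bar\rho_g$ we get $\|\operatorname{Tr}(KB)\|_2\le2m+1$.

We also have $H\succeq-(\varepsilon+\mathbf 1_{\rm bad})K$. If $\Pr(\text{bad})\le\varepsilon^2$, the Cauchy–Schwarz inequality gives

$$\mathbb E\operatorname{Tr}(HB)\ge-2\varepsilon(2m+1)\ge-0.06,$$

and the lemma follows.

*Step 3: A matrix that detects bad outcomes.* Let

$$\chi(x)=\frac1{1+e^{L(x+\varepsilon)}},\qquad C(\omega)=\chi(K^{-1}H)=K^{-1/2}\chi(X)K^{1/2}.$$

Then $\operatorname{Tr}(C^\top HC)=\operatorname{Tr}(KX\chi(X)^2)$. For $x\le-\varepsilon$ we have $\chi(x)\ge1/2$. For $x\ge0$, (8) gives $\chi(x)^2\le e^{-2L\varepsilon}\le L^{-2d}$. Expanding in an eigenbasis of $X$ and using $K\succeq I/R$, we obtain

$$\mathbb E\operatorname{Tr}(C^\top HC)\le2mL^{-2d}-\frac\varepsilon{4R}\Pr(\text{bad}).\tag{9}$$

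It remains to show that the left side is almost nonnegative.

*Step 4: Derivatives of $C$.* Fix $\omega$, and add to each level a complex number of modulus at most $\kappa$. Each weight changes by at most $(\rho+1/Z)(e^\kappa-1)$. Hence each product $\rho_{\mathbf i}$ changes by at most

$$(e^{m\kappa}-1)\big(\rho_{\mathbf i}+m(2L)^me^{-L}\big)\le\frac1{10L}\Big(\rho_{\mathbf i}+\frac1{mR}\Big),$$

where we used (8).

If psd matrices $A_\nu$ and complex numbers $c_\nu$ satisfy $\sum_\nu|c_\nu|A_\nu\preceq bK$, then $\|K^{-1/2}(\sum_\nu c_\nu A_\nu)K^{-1/2}\|\le b$ by Cauchy–Schwarz. Since $A(\lambda)\preceq mI$, the perturbed matrices therefore have the form

$$K'=K^{1/2}(I+E_1)K^{1/2},\qquad H'=K^{1/2}(X+E_2)K^{1/2},\qquad\|E_1\|,\|E_2\|\le\frac1{10L}.$$

It follows that $K'^{-1}H'=K^{-1/2}(X+E)K^{1/2}$, where $E=(I+E_1)^{-1}(E_2-E_1X)$ has norm less than $1/(2L)$.

Let $\Gamma$ be the curve of points at distance $1/L$ from $[-1,1]$. Its length is at most $2\pi$. The function $\chi$ is holomorphic on and inside $\Gamma$, with $|\chi|\le1$ there because $e^{L(x+\varepsilon)}$ has positive real part. On $\Gamma$, the resolvent of $X+E$ has norm at most $2L$.

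Cauchy's integral formula thus extends $C$ holomorphically to a neighborhood of the polydisc of perturbations, with $\|\chi(X+E)\|\le2L$ on the polydisc. There we have $\|C\|_F^2\le4L^2R^2\operatorname{Tr}K$, and the expectation of this bound is at most

$$M^2:=8mL^2R^2.$$

For a set $J$ of slots, let $\partial_J$ be the mixed first derivative in their levels. Parseval's identity on the polydisc gives

$$\sum_J\kappa^{2|J|}\|\partial_JC\|_2^2\le M^2.$$

Now fix $T\subseteq\mathcal G$. There are $N^{|T|}$ sets $J$ consisting of one slot for each $g\in T$, and by symmetry they contribute equally. Writing $\partial_T$ for the derivative in the slots $(g,1)$, $g\in T$, we get

$$\|\partial_TC\|_2\le M(\kappa\sqrt N)^{-|T|}.\tag{10}$$

*Step 5: Reduction to low degree.* Independently of $\omega$ and of each other, draw a uniform map $\lambda:W\to[n]$ and levels $\sigma_g^*$, $g\in\mathcal G$, of density $\rho(\sigma)/L$. For a family $T\subseteq\mathcal G$ of disjoint groups, obtain $\omega^T$ from $\omega$ by writing $(\lambda|_g,\sigma_g^*)$ in slot $(g,1)$ for each $g\in T$.

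For $z\in\mathcal Z$, the tuples $\lambda|_g$ with $g\in z$ are independent and uniform, and the density of the new levels accounts for the factor $\rho_{\mathbf i}$. By the symmetry of $C$ in the slots of each group,

$$\mathbb E\operatorname{Tr}(C^\top HC)=\mathbb E\sum_zD(z)\,\|A(\lambda)^{1/2}C(\omega^z)\|_F^2.\tag{11}$$

Möbius inversion gives

$$C(\omega^z)=\sum_{T\subseteq z}\Delta_T,\qquad\Delta_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}C(\omega^{T'}),$$

where $\Delta_T$ does not depend on $z$.

When a slot has level 0, its tuple does not affect $C$. In each slot of $T$, we can therefore write the difference between new and old contents as

$$(\text{new}-\text{level }0)-(\text{old}-\text{level }0).$$

This expresses $\Delta_T$ as a signed sum of $2^{|T|}$ integrals of $\partial_TC$ over boxes contained in $[0,L]^T$. In each integral, all tuples are independent and uniform, because the groups of $T$ are disjoint. So are the levels of the other slots. Bound each integral by the integral of $\|\partial_TC\|_F$ over all of $[0,L]^T$. Then (10) and (8) give

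$$\|\Delta_T\|_2\le M\Big(\frac{2L}{\kappa\sqrt N}\Big)^{|T|}\le M(mL^2)^{-|T|}.$$

Split $C(\omega^z)=C_{\rm low}(z)+C_{\rm high}(z)$ according to whether $|T|\le d$ or $|T|>d$. There are at most $m^j$ families $T$ of size $j$, so

$$\|C_{\rm low}(z)\|_2\le2M,\qquad\|C_{\rm high}(z)\|_2\le2ML^{-2d-2}.$$

For every outcome of the random choices, each entry of $A(\lambda)^{1/2}C_{\rm low}(z)$ is a real function of $z$ of degree at most $d$. By the hypothesis on $D$, the squares of these entries make a nonnegative contribution to (11). For each $z$, the remaining terms have expected absolute value at most

$$m\big(2\|C_{\rm low}(z)\|_2\|C_{\rm high}(z)\|_2+\|C_{\rm high}(z)\|_2^2\big)\le12mM^2L^{-2d-2}.$$

As $\sum_z|D(z)|\le1$, we conclude that

$$\mathbb E\operatorname{Tr}(C^\top HC)\ge-96m^2R^2L^{-2d}.$$

Combining this with (9), (8) and $d\ge40$ yields

$$\Pr(\text{bad})\le400mR\cdot98m^2R^2L^{-2d}\le4\cdot10^4\,m^3L^{-20}\le\varepsilon^2.$$

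By Step 2, the proof is complete. □
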